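\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\noindent{\em Proof.\ \ }}
\newcommand{\qed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\range}{\mbox{\sc Range}}
\newcommand{\roots}{\mbox{\sc Roots}}
\newcommand{\occurs}{\mbox{\sc Occurs}}
\newcommand{\propagrange}{\textit{Propag-Range}}
\newcommand{\dummy}{\mathit{dummy}}

\begin{document}

\title{Short Proofs of the Propagation Theorems\\ for \roots\ and \range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \roots\ constraint, $S=\{i\mid X_i\in T\}$, decomposes into $2n$
implications. Bessiere, Hebrard, Hnich, Kiziltan and Walsh proved that hybrid
consistency on these implications achieves hybrid consistency on \roots\ under
any one of four conditions on the domains, and that the same holds for bound
consistency with no condition. We give a short common proof. One lemma shows
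that only the bounds of $T$ need to be checked, and explicit values of $T$ then
settle every case. We also give a direct proof of correctness and running time
for their propagator for the \range\ constraint.
\end{abstract}

\section{Introduction}

A global constraint is easy to add to a solver when it can be decomposed into
small constraints without losing any pruning. The hard part is usually to prove
that nothing is lost: every value that survives on the decomposition must be
extended to a solution of the whole constraint.

Bessiere et al.\ \cite{aij} specify many counting and occurrence constraints by
means of two patterns, \roots\ and \range. Hybrid consistency on \roots\ is
NP-hard to enforce. Their central theorem is that a decomposition into
implications nevertheless achieves it under any one of four conditions, such as
$T$ being ground \cite[Theorem~5]{aij}. The same decomposition always achieves
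bound consistency \cite[Theorem~6]{aij}. For \range, they give a polynomial
algorithm achieving hybrid consistency \cite[Theorem~2]{aij}. In this paper we
reprove the theorem on the four conditions and both of its companions, each at
full strength. The statements and the algorithm are theirs.

The only earlier proofs we know of are those in \cite{aij} and its conference
versions \cite{cp06,cpaior06}. For hybrid consistency on \roots, the proof in
\cite{aij} lists eight properties of propagation, two of which record why a
bound was changed. It builds a first solution in four ways, and then repairs
that solution in five ways. The proof for bound consistency adds four
properties and goes through the variables again. We replace this with one
lemma, which serves both consistencies. After the lemma, hybrid consistency
follows by making $T$ as small or as large as possible. There is no chain of
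repairs, and no need to know why a bound was changed.

Several ingredients are known. The proof in \cite{aij} already reuses its
repairs for $T$ when it treats $S$ and the $X_i$, and it is noted in
\cite{param} that $T$ is a cycle cutset of the decomposition. Our lemma turns
these observations into a criterion that does not depend on the four
conditions. Taking a least or greatest assignment is the usual argument for Horn
clauses and max-closed constraints \cite{horn,maxclosed}. The two alternating
sets used for bound consistency come from \cite{aij}, and the matching technique
used for \range\ is that of R\'egin \cite{regin}.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:roots} proves the
two theorems on \roots, using no outside result. Section~\ref{sec:range} treats
\range, and Section~\ref{sec:concl} concludes.

\section{Formal background}
\label{sec:back}

An integer variable $X$ has a finite non-empty domain $D(X)$. A set variable $S$
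ranges over the sets between two finite bounds, $lb(S)\subseteq ub(S)$. A
variable with only one possible value is \emph{ground}. We study the constraints
\begin{align*}
\roots([X_1,\ldots,X_n],S,T) &\quad\mbox{iff}\quad S=\{i\mid X_i\in T\},\\
\range([X_1,\ldots,X_n],S,T) &\quad\mbox{iff}\quad T=\{X_i\mid i\in S\},
\end{align*}
where $S$ is a set of indices, so that $ub(S)\subseteq\{1,\ldots,n\}$.

We use hybrid consistency (HC) and bound consistency (BC) as defined in
\cite{aij}, phrased so that both can be handled together. Let $R(X)$ be $D(X)$
for HC, and the integer interval $[\min D(X),\max D(X)]$ for BC. A
\emph{support} of a constraint is a tuple satisfying it in which each integer
variable $X$ lies in $R(X)$ and each set variable lies between its bounds. A
\emph{literal} has one of three forms, where $v$ is any integer:
\begin{itemize}
\item $v\in S$, which is \emph{allowed} if $v\in ub(S)$;
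\item $v\notin S$, which is allowed if $v\notin lb(S)$;
\item $X=v$, which is allowed if $v\in D(X)$ (for HC), or if $v$ is the minimum
or maximum of $D(X)$ (for BC).
\end{itemize}
A constraint is \emph{consistent} (HC or BC respectively) iff every allowed
literal on its variables holds in some support. When all variables are integer
variables, HC is generalised arc consistency.

\emph{Enforcing} consistency on a set of constraints means repeating the
following step until all are consistent. If some constraint has no support, we
fail. Otherwise we take an allowed literal on a variable of some constraint that
holds in none of its supports, and we rule it out by shrinking $ub(S)$,
enlarging $lb(S)$ or shrinking $D(X)$.

\section{Propagating the \roots\ constraint}
\label{sec:roots}

The decomposition of \roots\ consists of two implications for each index $i$:
\begin{align}
i\in S &\ \rightarrow\ X_i\in T, \label{eq:in}\\
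X_i\in T &\ \rightarrow\ i\in S. \label{eq:out}
\end{align}
A support of \roots\ supports each implication. Every pruning or failure on the
decomposition is therefore also valid for \roots, and only completeness needs
proof.

Throughout this section, suppose that HC or BC has been enforced on the
decomposition without failure. Let $P$ be $lb(S)$ and $N$ be
$\{1,\ldots,n\}\setminus ub(S)$, both taken \emph{before} propagation. All other
notation refers to the domains \emph{after} propagation. We write $R_i$ for
$R(X_i)$.

\subsection{A reduction to the variable $T$}

Call a set $t$ with $lb(T)\subseteq t\subseteq ub(T)$ \emph{good} if
\[
\mbox{(a)}\ \ R_i\cap t\neq\emptyset\ \mbox{ for all } i\in P,
\qquad\qquad
\mbox{(b)}\ \ R_i\not\subseteq t\ \mbox{ for all } i\in N.
\]

\begin{lemma}\label{lem}
After propagation of the decomposition, \roots\ is consistent iff every allowed
literal on $T$ is satisfied by a good set.
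\end{lemma}
\proof
The value of $T$ in any support of \roots\ is good, so the condition is
necessary. Suppose now that it holds.

\emph{Literals on $T$.}
Given a good set $t$, put $T=t$. Choose each $X_i$ in $R_i$, inside $t$ for
$i\in P$ and outside $t$ for $i\in N$, and put $S=\{i\mid X_i\in t\}$. This
tuple satisfies all the implications, and $S$ is within its initial bounds. It
stays within the bounds, since at each step the tuple itself supports the
literals on $S$ that it satisfies. Hence every allowed literal on $T$ holds in a
support of \roots.

\emph{Other literals.}
Let $\ell$ be an allowed literal $X_i=v$, $i\in S$ or $i\notin S$. Then $\ell$
holds in a support $\sigma$ of $i\in S\leftrightarrow X_i\in T$. Indeed, if
$\ell$ or the bounds force $i\in S$, a support of $\ell$ in (\ref{eq:in}) will
do. If they force $i\notin S$, a support in (\ref{eq:out}) will do. Otherwise we
are free to put $i$ in $S$ exactly when $X_i\in T$.

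Let $w=\sigma[X_i]$. Whichever of $w\in T$ and $w\notin T$ holds in $\sigma$ is
allowed, so it also holds in a support $\tau$ of \roots. Copy the value of $X_i$
and the membership of $i$ in $S$ from $\sigma$ to $\tau$. The equivalence for
$i$ holds because the two tuples agree on whether $w\in T$, and the other
equivalences are untouched. We obtain a support of \roots\ satisfying $\ell$.
\qed

\subsection{Hybrid consistency}

The four conditions of \cite{aij} are the following.
\begin{description}
\item[C1.] $D(X_i)\subseteq lb(T)$ for all $i\in lb(S)$.
\item[C2.] $D(X_i)\cap ub(T)=\emptyset$ for all $i\notin ub(S)$.
\item[C3.] Every $X_i$ is ground.
\item[C4.] $T$ is ground.
\end{description}
We assume the condition at the start of propagation. If it only becomes true
later, we regard that moment as the start.

\begin{theorem}[{\cite[Theorem~5]{aij}}]\label{thm:hc}
Under any one of C1--C4, enforcing HC on the decomposition achieves HC on
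$\roots([X_1,\ldots,X_n],S,T)$.
\end{theorem}
\proof
Let $\ell$ be an allowed literal on $T$. Let $t^-$ and $t^+$ be the least and
the greatest set between $lb(T)$ and $ub(T)$ that satisfy $\ell$. (Each differs
from the corresponding bound by at most the value named in $\ell$.) By
Lemma~\ref{lem}, it is enough to show that one of them is good.

For $i\in P$, a support of $\ell$ in (\ref{eq:in}) has $X_i\in T\subseteq t^+$.
For $i\in N$, a support of $\ell$ in (\ref{eq:out}) has
$X_i\notin T\supseteq t^-$. Thus $t^+$ satisfies (a) and $t^-$ satisfies (b).

(C1) We have $R_i\subseteq lb(T)$ for $i\in P$, so $t^-$ also satisfies (a).

(C2) We have $R_i\cap ub(T)=\emptyset$ for $i\in N$, so $t^+$ also satisfies (b).

(C3) For $i\in P$, HC on (\ref{eq:in}) puts the only value of $X_i$ in $lb(T)$,
so $t^-$ also satisfies (a).

(C4) We have $t^-=t^+$.
\qed

The example in \cite[Theorem~4]{aij} shows what can go wrong without the
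conditions. Let $X_1,\ldots,X_4$ have domains $\{1,2\}$, $\{3,4\}$, $\{1,3\}$,
$\{2,3\}$, with $S=\{3,4\}$ and $\emptyset\subseteq T\subseteq\{1,2,3,4\}$. The
implications are HC, but no good set omits $3$. By (a) such a set would contain
$1$ and $2$, which violates (b) for $X_1$.

\subsection{Bound consistency}

For BC the sets $R_i$ are intervals, and two good sets serve all the literals.

\begin{theorem}[{\cite[Theorem~6]{aij}}]\label{thm:bc}
For arbitrary domains, enforcing BC on the decomposition achieves BC on
$\roots([X_1,\ldots,X_n],S,T)$.
\end{theorem}
\proof
Call the values in $ub(T)\setminus lb(T)$ \emph{free}, and list them in
increasing order. Let $t_0$ (resp.\ $t_1$) be $lb(T)$ together with the free
values in even (resp.\ odd) positions. Every allowed literal on $T$ holds in
$t_0$ or $t_1$, so by Lemma~\ref{lem} it is enough to show that both are good.

If $R_i$ contains two free values, it contains two that are adjacent in the
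list. It then has a value inside and a value outside each of $t_0$ and $t_1$, as
required. Otherwise, choose $v$ such that $R_i$ has no free value other than
$v$, taking $v$ free if $R_i$ has a free value. For $i\in P$, take a support of
(\ref{eq:in}), with $v\notin T$ if $v$ is free. Its value of $X_i$ is in $T$ and
is not free, so it lies in $lb(T)$. This gives (a) for both sets. For $i\in N$,
take a support of (\ref{eq:out}), with $v\in T$ if $v$ is free. Its value of
$X_i$ is outside $T$ and is not free, so it lies outside $ub(T)$. This gives (b)
for both sets.
\qed

\section{Propagating the \range\ constraint}
\label{sec:range}

The algorithm \propagrange\ of \cite{aij} uses a value $\dummy$ that is in no
$D(X_i)$ and not in $ub(T)$. It has four lines, executed once and in order.
\begin{enumerate}
\item For each $i\in ub(S)$, create $Y_i$ with $D(Y_i)=D(X_i)\cup\{\dummy\}$.
\item Enforce HC on $\occurs(Y,T)$, which says that each value in $T$ is taken
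by some $Y_i$.
\item For each $Y_i$, enforce HC on $i\in S\leftrightarrow Y_i\in T$.
\item For each $Y_i$, enforce HC on $(Y_i=\dummy)\vee(Y_i=X_i)$.
\end{enumerate}
The analysis in \cite{aij} starts from a separate theorem relating \occurs\ to a
flow network, and justifies each kind of pruning in turn. We obtain soundness
from a single substitution, and all supports from a single construction.

In this section $D_i$, $P$, $I$, $L$ and $U$ denote $D(X_i)$, $lb(S)$, $ub(S)$,
$lb(T)$ and $ub(T)$ \emph{on entry}, and $A_i=D_i\cap U$. A \emph{cover} matches
the values $v\in L$ to distinct indices $i\in I$ with $v\in D_i$. An index is
\emph{critical} if every cover uses it.

For the running time, as implicitly in \cite{aij}, membership tests and single
updates take constant time, and a bound can be replaced by a newly built set. We
use two standard algorithms on graphs with $p$ vertices and $e$ edges. A maximum
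matching in a bipartite graph is found in $O((p+e)\sqrt{s+1})$ time, where $s$
is its size \cite{hk}. Strongly connected components are found in $O(p+e)$ time
\cite{tarjan}.

\begin{theorem}[{\cite[Theorem~2]{aij}}]\label{thm:range}
\propagrange\ enforces HC on \range\ in $O(nd+n\,|lb(T)|^{3/2})$ time, where
$d=\max_i|D(X_i)|$.
\end{theorem}
\proof
\emph{Soundness.}
Given a solution of \range, put $Y_i=X_i$ for $i\in S$ and $Y_i=\dummy$ for
$i\in I\setminus S$. This satisfies every constraint in lines 2--4. So no
solution is lost, and the algorithm fails only if there is none.

\emph{Completeness.}
Suppose that the algorithm does not fail. A support of \occurs\ yields a cover:
for each $v\in L$, pick an index with $Y_i=v$. So covers exist, and in any such
support a critical $Y_i$ takes a value matched to $i$ by some cover. On exit we
therefore have the following facts.
\begin{description}
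\item[F1] If $i$ is critical, then $i\in lb(S)$ and each value in $D(X_i)$ is
matched to $i$ by some cover. Line 2 leaves only such values in $D(Y_i)$. They
lie in $L$, so line 3 forces $i\in S$, and line 4 restricts $X_i$ to them.
\item[F2] Each $v\in ub(T)\setminus L$ lies in $A_i$ for a non-critical
$i\in I$. In line 2, a support of $v\in T$ has some $Y_i=v$, and this $i$ is not
critical since $v\notin L$.
\item[F3] If $i\in ub(S)$, then $A_i\neq\emptyset$. If $i\in P$, then
$D(X_i)\subseteq A_i$, and $A_i\neq\{v\}$ for all $v\notin lb(T)$. These hold
because, in line 3, a support with $i\in S$ has $Y_i\in A_i\cap T$, and line 4
passes the restriction of $Y_i$ on to $X_i$.
\end{description}

Now choose a cover $M$, and a set $S$ with $P\subseteq S\subseteq I$ that
contains the indices used by $M$. Give $X_i$ its matched value if $M$ uses $i$,
any value in $A_i$ for the other $i\in S$, and any value in $D_i$ for
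$i\notin S$. Then $T=\{X_i\mid i\in S\}$ lies between $L$ and $U$. We have a
solution of \range, which by soundness lies within the final domains. Unless
stated otherwise we take $S$ as small as possible, and F3 ensures that the
choices can be made. This construction supports every allowed literal.
\begin{itemize}
\item For a literal on $X_i$ or on the membership of $i$, with $i$ critical, use
F1.
\item If $i$ is not critical, take $M$ avoiding $i$. The literal $i\notin S$
then holds if it is allowed. We may give $X_i$ any value in $D(X_i)$, by F3 when
$i\in P$. For the literal $i\in S$, F3 lets us add $i$ to $S$.
\item The literal $v\in T$ always holds if $v\in L$. Otherwise take $i$ from F2
and $M$ avoiding $i$, add $i$ to $S$, and put $X_i=v$.
\item For $v\notin T$, note that $v\notin L$, so $v$ is not a matched value. By
F3 the other indices in $S$ can avoid $v$.
\end{itemize}

\emph{Complexity.}
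Any cover extends to a support of \occurs, with arbitrary values for the unused
$Y_i$ and any $T$ between $L$ and $U\cap\{Y_i\mid i\in I\}$. So line 2 fails if
there is no cover, and otherwise performs exactly the pruning of the critical
$Y_i$ and of $ub(T)$ described in F1 and F2.

We compute this in the standard way \cite{regin,tassa}. If $|L|>n$ we fail.
Otherwise, the bipartite graph between $L$ and $I$ is built in $O(nd)$ time and
has at most $n|L|$ edges. We thus find a cover $M$, or learn that none exists,
in $O(nd+n|L|^{3/2})$ time. Direct the edges of $M$ from values to indices, and
all other edges from indices to values. Any other cover differs from $M$ by
disjoint directed cycles and by directed paths leading from an index that $M$
avoids to an index that the other cover avoids. Conversely, exchanging edges
along a directed cycle, or along a directed path from an unused index to another
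index, gives a cover. Hence an index of $I$ is critical iff it cannot be reached
from an index unused by $M$. Moreover, an edge at a critical index is in some
cover iff it is in $M$ or on a directed cycle. One graph search and the strongly
connected components decide all this in $O(nd)$ time.

F1--F3 need only one visit to each constraint in lines 3 and 4, and a visit
takes $O(d)$ time. In line 3, we list the pairs (value of $Y_i$, membership of
$i$) compatible with the bounds of $S$ and $T$. These determine the pruning, and
$T$ can change only if there is a single pair. In line 4, we intersect two
domains. Line 1 takes $O(nd)$ time, which completes the bound.
\qed

\section{Conclusion}
\label{sec:concl}

We have given short proofs of three propagation theorems of Bessiere et al. For
\roots, the two theorems share one explanation: if the decomposition misses any
pruning, it misses some on $T$. Under C1--C4, a least or greatest value of $T$
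shows that it misses none for hybrid consistency. For bound consistency, two
alternating values of $T$ show this on all domains. For \range, every support
that is needed can be read off a matching that covers the lower bound of $T$.

\end{document}
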